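# Group testing with loads and finitely divisible samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing with loads, a test returns the largest load present in a pool. We ask how many tests are needed when each sample can enter at most $L$ pools, chosen with full adaptivity. With binary tests and a proportion $p$ of defective items, the answer is known to be of order $p^{1-1/L}$ tests per item for fixed $L$. We show that with continuous loads it is of order $p^{1-1/a_L}$, where
$$(a_L)_{L\ge1}=(1,2,3,6,9,18,27,\dots),$$
with constants that depend on neither $p$ nor $L$. Loads therefore leave the exponent unchanged up to three pools per sample, and improve it from the fourth on. A bounded number of tests per defective item is possible exactly when $L\ge 2\log_3\log(1/p)-O(1)$.

We also find the optimal order when a proportion of errors is tolerated. When loads take only $K$ values, we show that the gain over binary testing is of order at most $K^{(L-3)/L}$, and that it is attained for $K$ up to a power of $1/p$. For $L=4$ we find the optimal order for every $K$.

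## 1 Introduction

Group testing looks for the defective items of a large collection by testing pools of items rather than single ones. A procedure is *non-adaptive* if all pools are fixed in advance, and *adaptive* if a pool may depend on earlier results; see [AJS19] for a survey. A procedure using $T$ tests for $N$ items has *efficiency* $T/N$, to be made as small as possible. The oldest example is due to Dorfman [Dor43], who retests individually the members of each positive pool. It uses each sample twice, and its efficiency is of order $p^{1/2}$ when a proportion $p$ of the items is defective.

**Finitely divisible samples.** Each test consumes part of a sample, so an item can only enter a limited number $L$ of pools. For binary tests, the cost of this constraint is well understood. Splitting positive pools repeatedly, as in Li [Li62], gives an efficiency of order $Lp^{1-1/L}$. Gandikota et al. [GGJZ19] proved a lower bound for non-adaptive procedures. Tan and Scarlett [TS20] and Gebhard et al. [GHP+22] showed that splitting is optimal among adaptive procedures up to a factor $e$, when the number $pN$ of defective items is a power of $N$.

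**Defective items with load.** Motivated by PCR tests, Joly and Mallein [JM20] studied the following model. The items carry independent loads $X_u$. A load is $0$ with probability $1-p$. Otherwise the item is defective, and its load is uniform on $\{1/K,2/K,\dots,1\}$, or on $(0,1]$ if $K=\infty$. A test returns the largest load in the pool, which we call its *reading*. The *readings of an item* are those of the pools containing it.

Their non-adaptive algorithm tests $L$ families of lines of a grid, and declares an item positive when its smallest reading is nonzero and occurs twice. For $K=\infty$, $L$ fixed and a proportion $\varepsilon$ of missed defective items, they obtain an efficiency of order $p\,\varepsilon^{-1/(L-1)}$.

The same test function is studied under the name of tropical group testing. Wang, Gabrys and Vardy [WGV22] allow samples to be added to a pool with a delay, and then find $D$ defective items with $3D+1$ adaptive tests. Paligadu, Johnson and Aldridge [PJA23] analyse non-adaptive algorithms with a fixed number of levels. Nambiar et al. [NPR+24] use two quantised readings per sample to decide whom to retest. McMorrow, Karamchandani and Jaggi [MKJ26] limit the number of stages, or the size of pools, in a related model where a test names a defective item. To our knowledge, the best efficiency achievable with loads and $L$ pools per sample has not been studied.

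**Efficiency with $L$ pools per item.** An *$L$-algorithm* tests pools one after the other. It chooses them according to past readings and possibly to independent randomness, and puts no item in more than $L$ pools. It then labels each item positive or negative. Let $T$ be the number of tests and $M$ the number of wrong labels. We set
$$E_L(p,\varepsilon;K)=\inf \frac{\mathbf E(T)}{N},$$
where the infimum is over all $N$ and all $L$-algorithms such that $\mathbf E(M)\le \varepsilon pN$. The case $\varepsilon=0$ is exact recovery. We assume throughout that $0<p\le 1/2$, and we define
$$a_{2j+1}=3^j,\qquad a_{2j+2}=2\cdot 3^j\qquad (j\ge0).$$

**Theorem 1.1.** *For all $L\ge2$ and $\varepsilon\in[0,1/2]$,*
$$\frac1{512}\,\Phi\le E_L(p,\varepsilon;\infty)\le 5760\,\Phi,\qquad\text{where }\ \Phi=p\,\min\left(p^{-1/a_L},\ \varepsilon^{-1/(a_L-1)}\right).$$
*The upper bound is achieved in $L$ stages of parallel tests, with no false positive.*

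For exact recovery, the exponents of $p$ compare as follows.

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| binary tests | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 | 7/8 |
| continuous loads | 1/2 | 2/3 | 5/6 | 8/9 | 17/18 | 26/27 | 53/54 |

Since the constants are universal, $L$ may depend on $p$. Thus $E_L(p,0;\infty)=O(p)$ if and only if $L\ge2\log_3\log(1/p)-O(1)$. Binary tests need an efficiency of order at least $p\log(1/p)$ whatever $L$ is.

The theorem also shows that for $L\in\{2,3\}$ and $\varepsilon\ge p^{1-1/L}$, no adaptive algorithm beats the grid of [JM20] by more than a constant factor. For $L\ge4$, it improves their bound by a power of $\varepsilon$.

Here is the heuristic behind the sequence $(a_L)$. Suppose that a population of prevalence about $p$ contains $y<1$ defective items per available test. One round of pooling leaves a fraction $y$ of it undecided. The loads of most defective items have then been read, but their owners are unknown, so a second round again leaves a fraction $y$. These items are now recognised by their two equal readings, and are removed. What remains has prevalence about $p$ again, and $y$ has become $y^3$. With binary tests the defective items cannot be removed, and each round only gains the initial factor $y$.

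Our second result measures the effect of finite precision.

**Theorem 1.2.** *Let $L\ge3$ and $2\le K<\infty$.*

1. *We have $E_L(p,0;K)\ge\frac1{52}\,p^{1-1/L}K^{-(L-3)/L}$.*
2. *If $K\le p^{-1/(2L-3)}$, then $E_L(p,0;K)\le C_L\,p^{1-1/L}K^{-(L-3)/L}$, where $C_L$ depends only on $L$.*
3. *For every $K$, the ratio of $E_4(p,0;K)$ to $\max(p^{3/4}K^{-1/4},p^{5/6})$ lies in $[1/512,17]$.*

With four pools per sample, $p^{-1/3}$ levels are therefore as good as infinitely many, up to a constant factor.

**Organization of the paper.** Section 2 describes the algorithm, and Section 3 derives the upper bound of Theorem 1.1. The lower bound is proved in Section 4. These three sections assume $K=\infty$, so that positive loads are almost surely distinct. Section 5 proves Theorem 1.2, and Section 6 lists open questions.

## 2 The Iterated Grid Testing algorithm

The algorithm borrows two ingredients from [JM20]: the diagonals of a grid, and the rule of two equal readings. Its new feature is that, at each stage, the items that might own an unexplained reading are pooled separately from the others.

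**Defining the batches.** Let $n_0,n_1,\dots$ be positive integers. A batch of order $0$ is a single item. Suppose that batches of order $t$ have $N_t$ items, numbered from $0$ to $N_t-1$, and choose a prime $Q_t\ge\max(n_t,N_t)$. A batch of order $t+1$ consists of $n_tQ_t$ batches of order $t$, called its sub-batches, indexed by $(i,j)\in\{0,\dots,n_t-1\}\times\mathbb Z/Q_t\mathbb Z$.

For $0\le a<N_t$ and $b\in\mathbb Z/Q_t\mathbb Z$, the *line* $(a,b)$ of order $t+1$ consists of the item numbered $a$ in each of the sub-batches $(i,b+ai)$, $0\le i<n_t$.

**Lemma 2.1.** *The lines partition the batch. Each line has $n_t$ items, taken from distinct sub-batches. Two distinct lines meet at most one common sub-batch.*

*Proof.* Item $a$ of sub-batch $(i,j)$ lies on the line $(a,j-ai)$ and on no other. The second claim holds by construction. A sub-batch $(i,j)$ met by the lines $(a,b)\neq(a',b')$ satisfies $(a-a')i\equiv b'-b \pmod{Q_t}$. This equation has at most one solution $i$, as $Q_t$ is prime. ∎

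**Computation of the positives.** At any time, let $V_u$ be the smallest reading of item $u$, with $V_u=\infty$ if $u$ has not been tested. After $t$ stages, we call $u$

- *cleared* if $V_u=0$;
- *confirmed* if $V_u>0$ is the reading of two of its pools;
- *active* otherwise.

An active item $u$ is a *suspect* if $V_u<\infty$ and no confirmed item $v$ in its batch of order $t$ has $V_v=V_u$. The other active items, including untested ones, are *free*.

> **Algorithm 1: Iterated Grid Testing**
>
> **Parameters:** $m$ and $n_0,\dots,n_{m-1}$. **Input:** a batch of order $m$.
>
> For $t=0,\dots,m-1$, perform stage $t+1$:
>
> 1. in each line of order $t+1$, test the pool of its free items and the pool of its suspects, omitting empty pools;
> 2. update the status of every item.

Each item enters at most one pool per stage. Its status after $t$ stages depends only on the loads in its batch of order $t$.

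A cleared item is not defective. By Lemma 2.1, two pools containing $u$ have no other item in common. As positive loads are distinct, a confirmed item therefore satisfies $X_u=V_u$. Only the active items remain in doubt.

**Remark 2.2.** Stage $t+1$ uses at most $2/n_t$ tests per item. We take $n_t=2^tn_0$ in the next section, so that all stages together use at most $4/n_0$ tests per item.

## 3 Computation of the proportion of active items

### 3.1 A recursion

A defective item is *seen* if one of its readings equals its load, and *unseen* otherwise. The following lemma holds for any algorithm. The *record* of an algorithm consists of its random choices, its pools and their readings.

**Lemma 3.1.** *For any item $u$ and any event $A$ determined by the record,*
$$\mathbf P(A,\ u\text{ is unseen})\le\frac p{1-p}\,\mathbf P(A,\ X_u=0).$$

*Proof.* Fix the random choices and all loads except $X_u$. If $u$ is unseen, all its readings exceed its load. Replacing $X_u$ by $0$ then changes no reading, by induction on the tests. So if the event on the left occurs for some positive value of $X_u$, then $A$ occurs for $X_u=0$. It remains to integrate over $X_u$ and then over the fixed variables. ∎

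We return to Algorithm 1 and note three facts.

- An active seen item is a suspect, so a free defective item is unseen.
- An active seen item is confirmed as soon as its load is read again in one of its pools.
- If $u$ is a suspect after $t$ stages, then $V_u$ is the load of an active seen item in its batch of order $t$.

After $t$ stages, set
$$f_t=\max_u\mathbf P(u\text{ free},X_u=0),\quad s_t=\max_u\mathbf P(u\text{ suspect},X_u=0),\quad d_t=\max_u\mathbf P(u\text{ active and seen}).$$
By Lemma 3.1, an item is free and defective with probability at most $2pf_t$. It is an unseen suspect with probability at most $2ps_t$. We write
$$F_t=2pn_tf_t,\qquad S_t=2pn_ts_t,\qquad D_t=n_td_t .$$

**Proposition 3.2.** *Let $\omega\in[72p,1]$, $n_0=\lfloor\omega/(72p)\rfloor$ and $n_t=2^tn_0$. With the convention $a_0=2/3$, we have for all $t\ge0$*
$$F_t\le\tfrac1{36}\,\omega^{a_{t+1}},\qquad S_t\le\tfrac1{36}\,\omega^{2a_t},\qquad D_t\le\tfrac29\,\omega^{a_t}.$$

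*Proof.* Consider an item $u$ at the start of stage $t+1$, and condition on the loads in its batch of order $t$. The other items of its line belong to independent sub-batches. By a union bound, they include

- a free defective item with probability at most $F_t$;
- an unseen suspect with probability at most $S_t$;
- an active seen item with probability at most $D_t$.

Suppose that $u$ is active and seen after the stage. Before the stage, either it was active and unseen, or it was seen and its new pool contains a larger load. Hence
$$d_{t+1}\le 2p(f_t+s_t)+d_t(S_t+D_t).$$

A non-defective item remains active only if its new reading is positive, so
$$f_{t+1}\le f_tF_t+s_t(S_t+D_t).$$

Suppose finally that $X_u=0$ and that $u$ is a suspect after the stage. The case where $u$ was free has probability at most $f_tF_t$. The case where it was a suspect and its line contained an unseen suspect has probability at most $s_tS_t$.

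In the remaining case, the new reading of $u$ is the load of an item that was already seen, and this item is now confirmed. As $u$ is still a suspect, $V_u$ has kept its previous value. That value is the load of a seen item $w\ne u$ in the sub-batch of $u$, and $w$ has not been confirmed. Thus the line of $u$ contained an active seen item, and the line of $w$ contained a defective suspect other than $w$.

The item $w$ is determined by the conditioning. By Lemma 2.1 the two lines meet no other common sub-batch, so these two events are conditionally independent. We obtain
$$s_{t+1}\le f_tF_t+s_tS_t+s_tD_t(S_t+D_t).$$

Since $n_{t+1}=2n_t$, the three inequalities become
$$\begin{aligned}
D_{t+1}&\le2\big[F_t+S_t+D_t(S_t+D_t)\big],\\
F_{t+1}&\le2\big[F_t^2+S_t(S_t+D_t)\big],\\
S_{t+1}&\le2\big[F_t^2+S_t^2+S_tD_t(S_t+D_t)\big].
\end{aligned}$$
The claim holds for $t=0$, because $F_0\le2pn_0$ and $S_0=D_0=0$. If it holds at $t$, then $S_t+D_t\le\omega^{a_t}/4$. Using $\frac32a_t\le a_{t+1}\le2a_t$ and $a_{t+2}=3a_t$, we get
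$$D_{t+1}\le2\left(\tfrac1{36}+\tfrac1{36}+\tfrac1{18}\right)\omega^{a_{t+1}},\qquad F_{t+1}\le\tfrac1{36}\left(\tfrac1{18}+\tfrac12\right)\omega^{a_{t+2}},\qquad S_{t+1}\le\tfrac8{36^2}\,\omega^{2a_{t+1}}.$$
This is the claim at $t+1$. ∎

### 3.2 The upper bound of Theorem 1.1

We make two choices of $\omega$. In both, if $\omega<72p$ we test all items individually, with efficiency $1<72p/\omega$. Otherwise Proposition 3.2 applies, and $1/n_0\le144p/\omega$.

**A choice of $\omega$ for exact recovery.** Take $\omega=p^{1/a_L}$. Run $L-1$ stages, then test the active items individually. No error is made. An item is active after $L-1$ stages with probability at most
$$2(f_{L-1}+s_{L-1})+d_{L-1}\le\frac1{n_{L-1}}\left(\frac{\omega^{a_L}}{18p}+\frac29\right)\le\frac1{n_0}.$$
The efficiency is at most $5/n_0\le720\,p^{1-1/a_L}$.

**A choice of $\omega$ for $\varepsilon>0$.** Take $\omega=\varepsilon^{1/(a_L-1)}/10$. Run $L$ stages, and label positive exactly the confirmed items. An item is wrongly labelled only if it is active and defective. This has probability at most
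$$\frac{F_L+S_L+D_L}{n_L}\le\frac5{18}\cdot\frac{144p}{2^L\omega}\,\omega^{a_L}\le10\,p\,\omega^{a_L-1}\le\varepsilon p .$$
The efficiency is at most $4/n_0\le5760\,p\,\varepsilon^{-1/(a_L-1)}$. The better of the two choices gives the upper bound. ∎

## 4 Optimality among all adaptive algorithms

Lower bounds in group testing often count the items whose pools all contain another defective item [MT11, Ald19], and expose the defective items in several rounds [GHP+22]. We do the same, using the ranges of loads $(2^{-j-1},2^{-j}]$ as successive rounds. The point is that each range can hide items for *two* consecutive tests, however the algorithm adapts.

**Two reductions.** We may assume that every item enters exactly $L$ pools. Indeed, run the algorithm on many independent copies of the population. Then add at most $L$ tests, each containing all items used fewer than $L$ times so far. This keeps $\mathbf E(M)/N$ unchanged, and alters $\mathbf E(T)/N$ arbitrarily little. We say that $u$ has *rank* $i$ in a pool if that pool is the $i$-th to contain $u$. We write $\tau=\mathbf E(T)$.

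Next, at most $T$ defective items are seen. An unseen item is either a false negative or is labelled positive. By Lemma 3.1, the expected number of the latter is at most the expected number of false positives. Hence $pN\le\tau+\mathbf E(M)$, and for $\varepsilon\le1/2$,
$$\tau\ge pN/2.\tag{4.1}$$

**Hidden items.** For $\theta\in(0,1]$, an item is *$(i,\theta)$-hidden* if its load is at most $\theta$ and its first $i$ readings all exceed $\theta$. Let $h(i,\theta)$ be the expected number of such items. In particular $h(0,1)=N$.

**Proposition 4.1.** *Assume (4.1). Let $0\le i\le L-1$, and suppose that $h=h(i,\theta)\ge4\tau$.*

1. *If $i=L-1$, then $\mathbf E(M)\ge p\theta h/4$.*
2. *We have $h(i+1,\theta/2)\ge p\theta h^2/(64\tau)$.*
3. *If $i\le L-2$, then $h(i+2,\theta/2)\ge p^2\theta^2h^3/(1152\,\tau^2)-\tau$.*

*Proof.* Fix an integer $m\ge2$. We reveal the loads gradually, which defines a filtration $(\mathcal G_t)$ containing the record of the first $t$ tests.

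At time $0$ we reveal the random choices of the algorithm, together with the items of load larger than $\theta$ and their loads. The other items are called *untouched* until something is revealed about them. Their loads are independent with law $\mu$, the law of $X_u$ given $X_u\le\theta$. When the pool $P_t$ is tested, we apply three rules.

- If $P_t$ contains no load larger than $\theta$, we reveal the loads of its items of rank at most $i$.
- We split the untouched items of rank $i+1$, by increasing index, into *blocks* of size $m$ and fewer than $m$ leftover items. We reveal the loads of the leftover items. For each block we reveal the multiset of its loads, but not their owners.
- We reveal, one at a time, the loads of the items of rank at least $i+2$.

The reading of $P_t$ is $\mathcal G_t$-measurable. Indeed, either it exceeds $\theta$ and is known from $\mathcal G_0$, or $P_t$ consists of revealed items and whole blocks.

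What is examined at time $t$ is determined by $\mathcal G_{t-1}$. By induction, conditionally on $\mathcal G_t$, the untouched loads are i.i.d. with law $\mu$. Moreover, in each block the remaining loads are assigned uniformly at random to the unrevealed items. These assignments are independent of each other and of the untouched loads.

The items that are untouched when they reach rank $i+1$ are exactly the $(i,\theta)$-hidden ones. The expected number of blocks therefore lies between $(h-(m-1)\tau)/m$ and $h/m$.

*Proof of 1.* Take $m=2$, so that there are at least $h/4$ blocks on average. A load of law $\mu$ is positive with probability $q'=p\theta/(1-p+p\theta)\in[p\theta,1/2]$. A new block thus contains exactly one defective item with probability $2q'(1-q')\ge p\theta$. Its two items are never tested again, so they remain equally likely to be the defective one. Whatever their labels, they contribute one error on average.

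*Proof of 2.* From now on take $m=\lfloor h/(2\tau)\rfloor$. Then $m\ge2$ and $m\ge h/(4\tau)$, and there are at least $h/(2m)$ blocks on average. Set
$$q=\mu\big((\theta/2,\theta]\big)=\frac{p\theta}{2(1-p+p\theta)}\ge\frac{p\theta}2 .$$
Since $h\le N(1-p+p\theta)$, inequality (4.1) gives $hq\le\tau$, and so $mq\le1/2$.

Call a block *marked* if exactly one of its items has a load in $(\theta/2,\theta]$, and call this item its *carrier*. A new block is marked with probability $mq(1-q)^{m-1}\in[mq/2,mq]$. The expected number $b$ of marked blocks thus satisfies
$$hq/4\le b\le hq\le\tau.\tag{4.2}$$
The $m-1$ other items of a marked block are $(i+1,\theta/2)$-hidden. Hence
$$h(i+1,\theta/2)\ge \frac{mb}2\ge \frac{h^2q}{32\tau}\ge\frac{p\theta h^2}{64\tau}.$$

*Proof of 3.* Let $R_t$ be the set of items of rank $i+2$ in $P_t$ that belong to a marked block whose carrier was not revealed before time $t$. Let $r_t=|R_t|$, which is $\mathcal G_{t-1}$-measurable. The sets $R_t$ are disjoint.

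Every item of a marked block is eventually revealed by the third rule. Until the carrier is found, each is the carrier with conditional probability one over the number of unrevealed items in the block. The position of the carrier in the order of revelation is therefore uniform on $\{1,\dots,m\}$. The carrier and all items before it lie in $\bigcup_tR_t$. By (4.2),
$$r:=\mathbf E\sum_{t\le T}r_t\ge\frac{mb}2\ge\frac{mhq}8 .$$

A block having $r'$ items in $R_t$ has its carrier among them with conditional probability at least $r'/m$. By independence between blocks,
$$\mathbf P(R_t\text{ contains a carrier}\mid\mathcal G_{t-1})\ge1-e^{-r_t/m}\ge\frac{r_t}{m+r_t}.$$
On this event, all items of $R_t$ except the carriers are $(i+2,\theta/2)$-hidden. There are at most $\tau$ carriers on average. The Cauchy–Schwarz inequality then gives
$$h(i+2,\theta/2)+\tau\ge\mathbf E\sum_{t\le T}\frac{r_t^2}{m+r_t}\ge\frac{r^2}{m\tau+r}.$$
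The right side increases with $r$, and $mhq/8\le m\tau/8$. It is therefore at least
$$\frac{(mhq/8)^2}{9m\tau/8}=\frac{mh^2q^2}{72\tau}\ge\frac{p^2\theta^2h^3}{1152\,\tau^2}.\qquad∎$$

**The lower bound of Theorem 1.1.** Let $\omega=pN/(64\tau)$, which is less than $1$ by (4.1). Write $y(i,\theta)=p\,h(i,\theta)/\tau$, and suppose that $\omega^{a_L}\ge p$. We claim that
$$y(2j,2^{-j})\ge64\cdot2^j\,\omega^{3^j}\qquad\text{whenever }2j\le L-1.\tag{4.3}$$

For $j=0$ this is an equality. Since $3^j\le a_L$, inequality (4.3) implies $h(2j,2^{-j})\ge64\tau$, so Proposition 4.1 applies. If $2j+2\le L-1$, then $p\le\omega^{3^{j+1}}$, and part 3 gives
$$y(2j+2,2^{-j-1})\ge\frac{64^3}{1152}\,2^j\omega^{3^{j+1}}-p\ge128\cdot2^j\,\omega^{3^{j+1}}.$$
This proves (4.3).

If $L=2j+1$, we take $\theta=2^{-j}$. If $L=2j+2$, we take $\theta=2^{-j-1}$, and part 2 gives $y(L-1,\theta)\ge64\cdot2^j\omega^{2\cdot3^j}$. In both cases $\theta\,y(L-1,\theta)\ge32\,\omega^{a_L}$, and so $h(L-1,\theta)\ge4\tau$. By part 1,
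$$\varepsilon pN\ge\mathbf E(M)\ge8\tau\,\omega^{a_L}=\frac{pN}8\,\omega^{a_L-1}.$$

We have shown that either $\omega^{a_L}<p$ or $\omega^{a_L-1}\le8\varepsilon$. Hence $\omega\le8\max(p^{1/a_L},\varepsilon^{1/(a_L-1)})$, and $\tau/N=p/(64\omega)\ge\Phi/512$. ∎

## 5 Optimal efficiency with finite precision

We now prove Theorem 1.2. The loads are rescaled to take values in $\{0,1,\dots,K\}$.

**The lower bound.** We use an encoding argument, in the spirit of the usual counting bound. There are finitely many configurations of loads, and each has positive probability. After fixing its random choices, we may thus assume that the algorithm is deterministic and correct on all of them. As in Section 4, we may assume that every item enters exactly $L$ pools and that $N$ is arbitrarily large.

Call an item *heavy* if its load is at least $2$. Let $H$ be the number of heavy items and $k=\mathbf E(H)\ge pN/2$. Correctness has two consequences.

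First, each defective item is the unique largest one in some pool, since otherwise its load could be set to $0$ without changing the record. Hence $\tau\ge k$.

Second, let $W$ be the set of non-heavy items whose first $L-1$ readings are all at least $2$. If two of them shared their last pool, giving them the loads $(1,0)$ or $(0,1)$ would produce the same record. Hence $|W|\le T$.

Let $Z$ be the set of items of load $1$. Given $Z$, we describe the configuration by the following data.

1. The set $J_1$ of times at which the reading is the load of a heavy item of rank at most $L-2$ in the pool, together with these readings.
2. The set $J_2$ of times at which the pool contains a heavy item of rank $L-1$.
3. The set $J_3$ of positions of the heavy items in the following list. For each $t\in J_2$ in turn, list the items of rank $L-1$ in $P_t$ whose first $L-2$ readings are all at least $2$. The list contains every heavy item, and its other members are in $W$.
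4. For each heavy item, in the order of the list, a bit telling whether its load is the least of its first $L-2$ readings, and the load itself if it is not.

These data allow us to replay the algorithm. At time $t$, parts 2 to 4 identify the heavy items of rank at least $L-1$ in $P_t$, and their loads. If $t\in J_1$, the reading is given. Otherwise it is the largest load among these items and those of $Z\cap P_t$, or $0$ if there are none. At the end all heavy items are known, with their loads.

We have $|J_1|\le(L-2)H$, $|J_2|\le H$ and $|J_3|=H$, and no element of these sets exceeds $T+H$. A heavy item whose load is written in part 4 accounts for no element of $J_1$. So parts 1 and 4 together contain at most $(L-2)H$ values of loads.

For $\lambda>1$, a random finite set $J$ of positive integers has entropy at most
$$\log2+\mathbf E|J|\,\log(2\lambda)+\frac{\mathbf E(\max J)}{\lambda-1}.$$
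This is Gibbs' inequality for the probability weights $\frac12(2\lambda)^{-|J|}(1-1/\lambda)^{\max J-|J|}$, with $\max\emptyset=0$. We take $\lambda=2+\tau/k$, so that the last term is at most $k$ for each of our three sets.

On the other hand, given $Z$, an item outside $Z$ takes each heavy value with probability $p/(K-p)\le 2p/K$. The conditional entropy of the configuration is thus at least $k\log(K/2p)$. Therefore
$$k\log\frac K{2p}\le3\log2+Lk\log(2\lambda)+3k+k\log2+(L-2)k\log K .$$
Dividing by $k$ and letting $N\to\infty$ gives $(2\lambda)^L\ge(4e^3pK^{L-3})^{-1}$. Since $\lambda\le3\tau/k\le6\tau/(pN)$ and $12(4e^3)^{1/3}<52$, part 1 of Theorem 1.2 follows. ∎

**The case $K\le p^{-1/(2L-3)}$.** Set $\rho_*=(pK^{L-3})^{1/L}$, so that $p\le\rho_*\le1/K$. Let $n=\lfloor\rho_*/p\rfloor$ and $\rho=np$. We use the batches of Section 2 with $n_t=n$ for all $t$.

An item that is not cleared is *steady* if all its readings are equal, and *unsteady* otherwise. At each of $L-1$ stages, we test in every line the pool of its steady items and the pool of its unsteady items. We then test individually all items that are not cleared, so no error is made.

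Let $\sigma_t$ and $\varphi_t$ be the largest probabilities for an item to be non-defective and, respectively, steady or unsteady after $t$ stages. Then $\sigma_1\le\rho$ and $\varphi_1=0$.

A line contains another item with a prescribed positive load with probability at most $\rho/K$. An unsteady defective item has another defective item on one of its $t$ lines, so an item is unsteady and defective with probability at most $pt\rho$. By independence of the sub-batches,
$$\sigma_{t+1}\le\sigma_t\rho/K,\qquad\varphi_{t+1}\le\sigma_t\rho+t\rho^2\varphi_t .$$
As $\rho\le1/K$, induction gives $\sigma_t\le\rho^tK^{1-t}$ and $\varphi_t\le t!\,\rho^tK^{2-t}$. The efficiency is at most
$$\frac{2(L-1)}n+p+2(L-1)!\,\rho^{L-1}K^{3-L}\le C_L\,\frac p{\rho_*},$$
which proves part 2. ∎

**The case $L=4$.** The rounding $x\mapsto\lceil Kx\rceil$ commutes with taking maxima. An algorithm for $K$ levels can thus be run on continuous loads, and $E_4(p,0;K)\ge E_4(p,0;\infty)$. The lower bound of part 3 now follows from part 1 and Theorem 1.1.

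For the upper bound, set $\rho_*=\min((pK)^{1/4},p^{1/6})$, $n=\lfloor\rho_*/p\rfloor$ and $\rho=np$. We stack $n$ grids of size $n\times n$ into a cube, and proceed in three steps.

1. Test the rows and columns of each grid. An item that is not cleared is steady if its two readings are equal, and unsteady otherwise.
2. In each vertical line, pool the steady items, and test them individually if the pool is positive. The loads of all steady items are now known.
3. Call an unsteady item *free* if its line with the smaller reading contains a steady item with that load, and a *suspect* otherwise. In each vertical line, pool the free items and the suspects separately. Test individually the members of positive pools.

No item enters more than four pools, and no error is made. The class of an item depends only on the loads in its own grid. We bound the probability that an item $u$ is non-defective and tested individually, according to its class.

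- *Steady.* An item is non-defective and steady with probability at most $\rho\cdot\rho/K$. Its vertical pool is then positive with probability at most $\rho$. This contributes $\rho^3/K$.
- *Free.* A free item has another defective item in its row and another in its column. So an item is free with probability at most $\rho^2$, and free and defective with probability at most $p\rho^2$. This contributes $\rho^2\cdot np\rho^2=\rho^5$.
- *Suspect.* If $u$ is a non-defective suspect, its smaller reading is the load of an unsteady item $w$. The other line of $u$ and the other line of $w$ are parallel, and each contains a further defective item. These three defective items are distinct, so this has probability at most $2\rho^3$. An item is unsteady and defective with probability at most $2p\rho$. This contributes $2\rho^3\cdot2np\rho=4\rho^5$.

The efficiency is at most $5/n+p+\rho^3/K+5\rho^5\le17p/\rho_*$. This completes the proof of Theorem 1.2. ∎

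## 6 Limits of the model and open questions

**Intermediate precision.** For $L\ge5$ and $p^{-1/(2L-3)}<K<\infty$, we have not determined the order of $E_L(p,0;K)$. Both lower bounds remain valid in this range, but we have no matching algorithm. The scheme for $L=4$ suggests that it helps to resolve one class of items completely before spending another portion of the remaining samples.

**Constants and size of the batches.** We have not optimised the constants, and the batches of Section 2 are far too large for laboratory use. It would be interesting to know whether $E_L(p,0;\infty)/p^{1-1/a_L}$ converges as $p\to0$, and how small a batch can be while keeping the optimal exponent.

**Noise in the readings.** Algorithm 1 relies on exact equality between readings, which dilution and measurement noise would destroy. Theorem 1.2 shows that, for fixed $L$, the number of distinguishable levels must be a power of $1/p$ for loads to change the exponent. Finding the corresponding statement for noisy readings remains open.
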